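\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\tv}{\tilde{\mathbf{v}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Nearly Tight Speed Limits for Communication-Free Voltage Regulation in Linearized Radial Grids\\ with Independent Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local reactive power control is usually analyzed one rule at a time. This work asks how fast \emph{any} communication-free rule can be. Each bus reads only its own voltage, in Gaussian noise, but rules may be nonlinear, randomized, tailored to the feeder, and may signal through the grid. The setting is a linearized single- or three-phase radial grid with independent, zero-mean, bounded loads that the inverters are able to cancel. Suppose that lines and loads are of comparable size, that branching is bounded, and that the sensor resolution $b$ (in nats) exceeds a logarithmic threshold. Split the feeder into a trunk and laterals. After $T$ control periods, every piece with $\ell\gg Tb$ buses contributes at least order $\ell^2/(Tb)$ to the expected quadratic voltage-drop cost, whatever the rule. A probing scheme attains the sum of these contributions up to a constant factor, a polylogarithmic rescaling of $Tb$, and a small additive term. As a consequence, Nesterov-accelerated local control with ample inverter capacity is within a factor $O(b)$ of the best possible rule on long single-phase chains. On branched feeders it can be polynomially worse. The lower bound extends to the full AC model under light loading.
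\end{abstract}

\section{Introduction}\label{sec:intro}
Inverters can correct voltages in a distribution grid much faster than tap changers and capacitor banks. Many feeders have no real-time communication, so each inverter has to choose its reactive injection from its own voltage readings. Loads and solar generation do not stay constant for long. The practical question is therefore how much of a disturbance can be removed within a given number of control periods.

Existing answers concern particular rules. Droop control minimizes a weighted voltage cost on single-phase grids~\cite{FCL}. Projected and proximal gradient rules minimize costs of the same kind with a time constant proportional to the condition number $\kappa$ of the sensitivity matrix~\cite{KZGB,ZL}. Kekatos, Zhang, Giannakis, and Baldick~\cite{KZGB} reduced this to $\sqrt{\kappa}$ with Nesterov's momentum, and proved convergence of the unaccelerated rule on multiphase grids. These rates also underlie later design methods~\cite{GMCK}. They leave open whether a rule of an entirely different kind could be much faster. Black-box lower bounds~\cite{Nes} do not settle the matter, because a local rule may be designed for a known feeder and may differ from bus to bus. Inverters can even exchange messages by modulating their injections~\cite{PT}.

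The known impossibility results address other questions. Certain classes of local rules can settle at infeasible voltages~\cite{LQD,BCCZ}, a defect that a few bits exchanged between neighbors can remove~\cite{MQFL}. Rate-distortion theory has been applied to static decentralized policies~\cite{DFT}. Size-dependent limits are known for linear feedback on lattices~\cite{BJMP}, and information-theoretic limits are known for loops closed over a given sensor or channel~\cite{TL,TSM}. No earlier bound appears to cover the transient voltage cost of all communication-free rules.

This work determines that cost, up to logarithmic factors, for independent loads that the inverters are able to cancel. There are four contributions. First, Section~\ref{subsec:lin} gives a lower bound for every local rule on the linearized radial grids of Section~\ref{sec:model}. It rests on the fact that the closed loop can be reconstructed from a short record taken at either end of a path. Second, the bound is carried over to the lightly loaded AC model (Section~\ref{subsec:ac}). Third, Section~\ref{sec:schemes} constructs a local scheme that nearly attains the linearized bound when lines and loads are comparable, branching is bounded, and sensors are accurate enough. The optimal cost is then governed by the lengths of the trunk and laterals, and by the product of the horizon and the sensor resolution. Fourth, with ample inverter capacity, the accelerated rule of~\cite{KZGB} is shown to be nearly optimal among all local rules on single-phase chains, but not on branched feeders (Section~\ref{subsec:apgd}). Proofs are collected in the Appendix.

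As to \emph{notation}, boldface letters denote vectors and matrices, and calligraphic letters denote sets. The Euclidean and spectral norms are written $\|\cdot\|$, while $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. Symbol $^*$ is complex conjugation and $\odot$ the entrywise product. Vectors are divided entrywise. Mutual information and differential entropy are $I(\cdot\,;\cdot)$ and $h(\cdot)$, and logarithms are natural. Letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Grid and Controller Modeling}\label{sec:model}

\subsection{Linearized Radial Grids}
A feeder is a tree on buses $0,\ldots,N$, rooted at the substation $0$. Line $n$ joins bus $n$ to its parent $\pi_n$. The set $\mc{T}_n$ consists of $n$ and its descendants. The \emph{route} to a bus is the set of lines between it and the substation. All buses have $\phi\in\{1,3\}$ phases.

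Let $\mb{Z}_n$ be the impedance matrix of line $n$. The substation phasor $\tv_0$ is $1$ if $\phi=1$, and the balanced unit phasor if $\phi=3$. Define
\[\mb{X}_n:=2\imag\left[\diag(\tv_0^*)\mb{Z}_n\diag(\tv_0)\right].\]
Let $\mb{v}_n\in\mathbb{R}^\phi$ hold the squared voltage magnitudes at bus $n$, and put $\mb{e}_n:=\mb{v}_n-\mb{1}$. The linearized model of~\cite{BW,GL,KZGB} is
\begin{equation}\label{eq:model}
\mb{e}_n-\mb{e}_{\pi_n}=\mb{X}_n\mb{W}_n,\qquad \mb{W}_n:=\sum_{m\in\mc{T}_n}\mb{w}_m
\end{equation}
with $\mb{e}_0=\mb{0}$ and $\mb{w}_m:=\mb{q}_m+\mb{d}_m$. Here $\mb{q}_m$ is the inverter injection. The \emph{load} $\mb{d}_m$ represents the uncontrolled injections as an equivalent reactive one.

Stacking over buses gives $\mb{e}=\mb{X}\mb{w}$. The block $\mb{X}_{mn}=\mb{X}_{nm}$ is the sum of $\mb{X}_k$ over the lines common to the routes to $m$ and $n$. For $\phi=3$, the blocks themselves need not be symmetric.

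\subsection{Local Rules and Their Cost}
In period $t=1,2,\ldots$, bus $n$ applies $\mb{q}_n^t\in[-\bar q,\bar q]^\phi$ and reads
\begin{equation}\label{eq:read}
\mb{y}_n^t=\mb{e}_n^t+\sigma\mb{z}_n^t .
\end{equation}
A \emph{local rule} makes $\mb{q}_n^t$ a measurable function of $\mb{y}_n^1,\ldots,\mb{y}_n^{t-1}$ and of a random seed $\omega$ shared by all buses. The function may depend on $n$, on $t$, on the whole feeder model, and on the load distribution. Loads and line flows are not metered. The following assumptions hold throughout.

\textbf{(A1)} There are $0<\alpha\le\beta$ such that $\mb{u}^\top\mb{X}_n\mb{u}\ge\alpha\|\mb{u}\|^2$ and $\|\mb{X}_n\|\le\beta$ for all $n$ and $\mb{u}$.

\textbf{(A2)} The vector $\mb{d}$ is constant in time. Its entries are independent, with zero mean, variance at least $s^2>0$, and magnitude at most $a\le\bar q$.

\textbf{(A3)} The noise entries are independent standard Gaussian variables. Noise, loads, and seed are mutually independent.

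Assumption (A1) follows from the usual diagonal dominance of line reactances~\cite{KZGB}. Assumption (A2) describes the fluctuations that remain once a forecast has been compensated. Define
\begin{equation}\label{eq:params}
\gamma:=\frac{a}{s},\qquad B:=2N\frac{\beta\bar q}{\alpha s},\qquad b:=\log\frac{\beta\bar q}{\sigma}.
\end{equation}
Thus $B\ge2$ measures the size of the instance, and $b$ is the sensor resolution in nats.

Performance is measured by the voltage-drop cost
\begin{equation}\label{eq:cost}
J:=\sum_{n=1}^N(\mb{e}_n-\mb{e}_{\pi_n})^\top\mb{X}_n^{-1}(\mb{e}_n-\mb{e}_{\pi_n}).
\end{equation}
By \eqref{eq:model}, $J=\sum_n\mb{W}_n^\top\mb{X}_n\mb{W}_n=\mb{w}^\top\mb{X}\mb{w}$. For $\phi=1$, this is twice the voltage cost $f_2$ of~\cite{KZGB}, which goes back to~\cite{FCL}. Its minimum is zero, attained at the feasible point $\mb{q}=-\mb{d}$. Let $J^T$ be the cost in period $T$. The object of study is
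\[J^\star(T):=\inf_{\text{local rules}}\E J^T .\]

\subsection{Trunks and Laterals}
A \emph{path} is a sequence of buses in which each is the parent of the next. Fix any partition of $\{1,\ldots,N\}$ into paths $\mc{P}$. For $k>0$, define the nonincreasing function
\begin{equation}\label{eq:Phi}
\Phi(k):=\frac{1}{k}\sum_{\mc{P}:\,|\mc{P}|>k}|\mc{P}|^2 .
\end{equation}
The first bus of a path is its \emph{top}. The \emph{generation} of a path is the number of paths visited between the substation and its top, itself included. Trunks have generation one, their laterals generation two, and so on.

Let $\nu$ be the largest generation. Always continuing a path into the child with the largest subtree gives $\nu\le\log_2(2N)$~\cite{ST}. Let $\Delta$ be the largest number of children of a bus $n\ge1$, or one if that number is zero.

\section{Limits for All Local Rules}\label{sec:limits}

\subsection{Linearized Model}\label{subsec:lin}
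\begin{theorem}\label{th:lower}
Assume (A1)--(A3) and $b\ge5\log B$. For every path partition and every $T\ge1$,
\begin{equation}\label{eq:lower}
J^\star(T)\ge\phi\alpha s^2\,\Phi(48\gamma^2Tb).
\end{equation}
\end{theorem}

The reason is easiest to see on a chain. Suppose that the flow at the feeder head has been recorded in every period. From this record and the loads upstream of bus $i$, all controllers up to and including bus $i$ can be simulated. Hence $\mb{W}_{i+1}+\mb{d}_i$ can be computed without knowing $\mb{d}_i$. Likewise, a record of the voltage at the far end and the loads downstream of bus $i$ determine $\mb{W}_{i+1}$.

These two quantities differ by $\mb{d}_i$, so at least one of them is correlated with $\mb{d}_i$. The correlation can come only through the records. In the presence of noise, the records carry $O(Tb)$ nats, to be shared among all $N$ loads. A variable that holds so little information on $\mb{d}_i$ can have the required covariance only if its own variance is at least of order $s^2N/(Tb)$.

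\begin{remark}
Since $J=\mb{w}^\top\mb{e}$ and $\|\mb{w}\|^2\le4\phi N\bar q^2$, every local rule also satisfies $\E\|\mb{e}^T\|^2\ge J^\star(T)^2/(4\phi N\bar q^2)$. No matching scheme is claimed for this unweighted cost.
\end{remark}

\begin{remark}
Suppose that the loads are redrawn independently every $T_c$ periods. The history preceding a redraw can be absorbed into the seed. The expected cost is therefore at least $\phi\alpha s^2\Phi(48\gamma^2T_cb)$ in every period, however long the rule has been running.
\end{remark}

\subsection{Full AC Model}\label{subsec:ac}
The limit is not a product of linearization. Let bus $n$ have the wye-connected constant-power injection $\bs{\psi}_n+j\mb{w}_n$, where $\bs{\psi}_n\in\mathbb{C}^\phi$ is known. The voltage phasors solve
\begin{equation}\label{eq:ac}
\tv_m=\tv_0+\sum_n\mb{Z}_{mn}\mb{i}_n,\qquad \mb{i}_n^*=\frac{\bs{\psi}_n+j\mb{w}_n}{\tv_n}
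\end{equation}
where $\mb{Z}_{mn}$ sums the impedances common to the two routes. The readings are given by \eqref{eq:read} with $\mb{v}_n=\tv_n\odot\tv_n^*$.

Let $D$ be the largest number of lines on a route, and let $\bar z:=\max_n\|\mb{Z}_n\|_\infty$. Loading is measured by the per-unit voltage-drop estimate
\[\eta:=\bar zD\sum_n\left(\|\bs{\psi}_n\|_\infty+2\bar q\right).\]

\begin{theorem}\label{th:ac}
There are absolute constants $c,C>0$ with the following property. Assume (A1)--(A3), $0<\sigma\le1$, and $\eta\le c\alpha/\bar z$. For all admissible injections, \eqref{eq:ac} has a unique solution with $\max_n\|\tv_n-\tv_0\|_\infty\le1/2$. If the grid operates at this solution, every local rule satisfies
\[\E\sum_n\|\mb{v}_n^T-\mb{v}_{\pi_n}^T\|^2\ge\frac{\phi\alpha^2s^2}{4}\,\Phi\Big(C\gamma^2T\log\frac{B}{\sigma}\Big)\]
for every path partition and every $T\ge1$.
\end{theorem}

\section{Schemes Approaching the Limit}\label{sec:schemes}
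This section returns to the linearized model. To approach \eqref{eq:lower}, different laterals must work at the same time, although each one disturbs the readings of all the others. That interference is dealt with first.

\subsection{Probing and Echoing}
Let $\mc{R}$ be a set of buses whose subtrees $\mc{T}_r$ are disjoint. A \emph{probe} is an injection $\mb{u}$ supported on these subtrees, and its \emph{response} is $\mb{x}=\mb{X}\mb{u}$. Each bus finds its own entry of $\mb{x}$ by comparing its reading with one taken at $\mb{q}=\mb{0}$.

The probe is followed by an \emph{echo}. For every $r\in\mc{R}$, bus $r$ injects $\mb{X}_r^{-1}\mb{x}_r$, and its parent injects $-\mb{X}_r^{-1}\mb{x}_{\pi_r}$. A parent of several such buses adds up its terms. The substation, for which $\mb{x}_0=\mb{0}$, does nothing.

\begin{proposition}\label{pro:echo}
Without noise, the response $\mb{x}'$ to the echo satisfies $\mb{x}'_m=\mb{x}_r+\mb{x}_{\pi_r}$ for all $r\in\mc{R}$ and $m\in\mc{T}_r$. Consequently:\\
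(p1) $\sum_{m\in\mc{T}_r}\mb{u}_m=\mb{X}_r^{-1}(2\mb{x}_r-\mb{x}'_r)$; and\\
(p2) if $\mb{u}$ is supported on $\mc{R}$, then $\mb{X}_r\mb{u}_r=2\mb{x}_m-\mb{x}'_m$ for all $m\in\mc{T}_r$.
\end{proposition}

By (p1), each $r$ can \emph{gather} the sum of vectors held in its subtree. By (p2), it can \emph{scatter} a vector to its subtree. Either operation takes two periods and serves all subtrees at once. Signaling through injections is the idea of power talk~\cite{PT}, and using superposition to add numbers is familiar from multiple-access channels~\cite{NG}. The role of the echo is to separate the subtrees.

\subsection{Canceling Group Averages}
The scheme has two integer parameters $k,\rho\ge1$. For each path $\mc{P}$, list the buses whose parent lies in $\mc{P}$, ordered by the position of the parent. Cut the list into consecutive \emph{groups} of $\lceil|\mc{P}|/(k\rho)\rceil$ buses, the last one possibly smaller. A child of the substation forms a group by itself, assigned to its own path. Every bus then belongs to exactly one group, and every path has at most $(\Delta k+1)\rho$ groups.

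With $\mb{q}^1=\mb{0}$, equation \eqref{eq:model} gives
\[\mb{d}_n=\mb{X}_n^{-1}(\mb{e}_n^1-\mb{e}_{\pi_n}^1)-\sum_{m:\,\pi_m=n}\mb{X}_m^{-1}(\mb{e}_m^1-\mb{e}_n^1).\]
Hence, for a group $\mc{G}$ of a path with top $r$, there are known matrices $\mb{C}_{\mc{G}m}$ such that
\begin{equation}\label{eq:groupsum}
\sum_{n\in\mc{G}}\mb{d}_n=\sum_{m\in\mc{T}_r}\mb{C}_{\mc{G}m}\mb{e}_m^1 .
\end{equation}
The tops of one generation have disjoint subtrees. This leads to the following scheme.

\textbf{(s1)} All buses apply $\mb{q}^1=\mb{0}$ and store their readings.

\textbf{(s2)} One generation at a time, the tops gather the sums \eqref{eq:groupsum} and scatter them. The summands are rounded, and $\rho$ groups are packed into the digits of each transmitted vector.

\textbf{(s3)} Every bus injects the negative of the average load of its group, and holds that setpoint.

\begin{theorem}\label{th:upper}
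There is an absolute constant $C_0\ge5$ with the following property. Assume (A1)--(A3) and $b\ge C_0\rho\log B$. Steps (s1)--(s3) can be implemented as a local rule such that, for all $T\ge10\nu\Delta k$,
\[\E J^T\le2\Delta\phi\beta a^2\,\Phi(k\rho)+\beta a^2/B .\]
\end{theorem}

Choose $k=\lfloor T/(10\nu\Delta)\rfloor$ and $\rho=\lfloor b/(C_0\log B)\rfloor$. Together with Theorem~\ref{th:lower}, this gives the main conclusion.

\begin{corollary}\label{co:law}
Assume (A1)--(A3), $b\ge C_0\log B$, and $T\ge10\nu\Delta$. Then
\begin{multline*}
\phi\alpha s^2\,\Phi(48\gamma^2Tb)\le J^\star(T)\\
\le2\Delta\phi\beta a^2\,\Phi\Big(\frac{Tb}{40C_0\nu\Delta\log B}\Big)+\frac{\beta a^2}{B}.
\end{multline*}
\end{corollary}

Suppose that $\beta/\alpha$, $\gamma$, and $\Delta$ are bounded, and that $\nu\le\log_2(2N)$. The two prefactors then agree up to a constant. The two arguments of $\Phi$ agree up to a factor $O(\log^2B)$, which depends on neither $T$ nor $\sigma$. The additive term is at most $\alpha a^2/(2N)$. To this accuracy, time and sensor resolution are interchangeable, the condition number does not enter, and three-phase feeders behave like single-phase ones.

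\subsection{The Accelerated Rule}\label{subsec:apgd}
Let $\phi=1$. Without a reactive power cost, the accelerated rule of~\cite{KZGB} reads
\begin{equation}\label{eq:apgd}
\mb{q}^{t+1}=\left[(1+\theta_t)\mb{u}^t-\theta_t\mb{u}^{t-1}\right]_{-\bar q}^{\bar q}
\end{equation}
where $\mb{u}^t:=\mb{q}^t-\mu\mb{y}^t$ and the brackets denote clipping. In the present indexing, $\mb{q}^1=\mb{0}$, $\mu=1/\lambda_{\max}(\mb{X})$, and $\theta_t=\max\{t-2,0\}/(t+1)$. Its expected cost follows from a spectral computation of the kind used in~\cite{PS}.

\begin{proposition}\label{pro:apgd}
Assume (A1)--(A3), $\phi=1$, and $\bar q\ge3a\sqrt N$.\\
(p1) On a chain, if $T\le N$ and $b\ge C\log B$ for a large enough absolute $C$, rule \eqref{eq:apgd} achieves $\E J^T\le8\beta a^2N^2/T$.\\
(p2) Consider a trunk of $\ell$ buses, each feeding a lateral chain of $\ell$ buses, with $\mb{X}_n=\beta$ for all $n$. With exact readings and $T^2\le\ell/12$, rule \eqref{eq:apgd} has $\E J^T\ge\beta s^2\ell^3/92$.
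\end{proposition}

On a chain, Theorem~\ref{th:lower} gives $J^\star(T)\ge\alpha s^2N^2/(48\gamma^2Tb)$ whenever $48\gamma^2Tb<N$. At all these horizons, no local rule improves on \eqref{eq:apgd} by more than a factor $384\gamma^4b\beta/\alpha$.

The feeder in (p2) has $\nu=\Delta=2$ and $\Phi(k)\le2\ell^3/k$. For $T\ge40$, Theorem~\ref{th:upper} gives the cost $O(\beta a^2\ell^3/T)$ throughout the range of (p2). When $T$ is of order $\sqrt\ell$ and $\gamma$ is bounded, this is smaller than the cost of \eqref{eq:apgd} by a factor of order $\sqrt\ell$.

\section{Conclusions}\label{sec:conclusions}
For independent loads within the inverter limits, the best transient cost of communication-free voltage control was bounded from both sides by one function of the path lengths. The bounds agree up to logarithmic factors for comparable lines and loads, bounded branching, and accurate sensors. Momentum is close to the best possible mechanism on a chain. On branched feeders, much more can be gained by letting the laterals work in parallel.

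These results are scaling laws. With the present constants, the lower bound is informative only for paths far longer than those of standard test feeders. The probing scheme needs an inverter at every bus, a common clock, exact line data, the linearized model, and noise that is polynomially small in $B$. It also leaves the loads uncompensated while it probes. Removing these restrictions, closing the logarithmic gap, and treating loads that saturate the inverters remain open.

\appendix
The lower bounds use the following lemma. Its first step is the standard estimate of a conditional mean by mutual information; see, e.g.,~\cite{RZ}. Other facts on entropy can be found in~\cite{CT}.

\begin{lemma}\label{le:corr}
Let $\mb{d}_{(1)},\ldots,\mb{d}_{(\ell)}$ be the loads at distinct buses, jointly denoted by $\mb{d}_{\mc{P}}$. Let $\mb{Y}_1,\ldots,\mb{Y}_\ell$ be bounded random vectors, and put $V:=\sum_i\E\|\mb{Y}_i\|^2$. Suppose that $\Omega$ is independent of $\mb{d}_{\mc{P}}$ and that $2a^2I(\mb{d}_{\mc{P}};\bs{\tau}\mid\Omega)\le M^2$.

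(i) Let $\bs{\zeta}\sim\mc{N}(\mb{0},s^2\mb{I})$ be independent of the loads. If each $\mb{Y}_i+\mb{d}_{(i)}+\bs{\zeta}$ is a function of $(\bs{\tau},\Omega,\mb{d}_{(<i)})$, then
\begin{equation}\label{eq:F}
\sum_i\E\,\mb{d}_{(i)}^\top(\mb{Y}_i+\mb{d}_{(i)})\le M\sqrt V+M^2+Ms\sqrt{\phi\ell}.
\end{equation}

(ii) If each $\mb{Y}_i$ is a function of $(\bs{\tau},\Omega,\mb{d}_{(>i)})$, then
\begin{equation}\label{eq:B}
-\sum_i\E\,\mb{d}_{(i)}^\top\mb{Y}_i\le M\sqrt V .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\mb{m}_i:=\E[\mb{d}_{(i)}\mid\bs{\tau},\Omega,\mb{d}_{(<i)}]$. Hoeffding's lemma gives $\log\E\exp(\mb{u}^\top\mb{d}_{(i)})\le a^2\|\mb{u}\|^2/2$. By the Donsker--Varadhan inequality, a law with mean $\mb{m}$ has relative entropy at least
\[\sup_{\mb{u}}\left(\mb{u}^\top\mb{m}-\tfrac12a^2\|\mb{u}\|^2\right)=\|\mb{m}\|^2/(2a^2)\]
with respect to the law of $\mb{d}_{(i)}$. Apply this to the conditional law of $\mb{d}_{(i)}$ and average. Independence and the chain rule yield
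\[\sum_i\E\|\mb{m}_i\|^2\le2a^2\sum_iI(\mb{d}_{(i)};\bs{\tau}\mid\Omega,\mb{d}_{(<i)})\le M^2 .\]

Since $\E\,\mb{d}_{(i)}^\top\bs{\zeta}=0$, the left side of \eqref{eq:F} equals $\sum_i\E\,\mb{m}_i^\top(\mb{Y}_i+\mb{d}_{(i)}+\bs{\zeta})$. The middle term is $\sum_i\E\|\mb{m}_i\|^2$. The other two are bounded by the Cauchy--Schwarz inequality. Part (ii) follows in the same way with the order of the loads reversed.
\end{IEEEproof}

Suppose that \eqref{eq:F} and \eqref{eq:B} both hold, up to a total additive error of $3\phi\ell s^2/16$, and that $M^2\le\phi\ell s^2/16$. Adding them gives $\phi\ell s^2\le2M\sqrt V+\phi\ell s^2/2$. Therefore,
\begin{equation}\label{eq:V}
V\ge\frac{\phi^2\ell^2s^4}{16M^2}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Fix a local rule and a path $\mc{P}=(n_1,\ldots,n_\ell)$ with $\ell>48\gamma^2Tb$. Write $\mb{d}_{(i)}:=\mb{d}_{n_i}$. Let $\iota(m)$ be the largest $i$ with $m\in\mc{T}_{n_i}$, and set $\iota(m)=1$ if there is none. Define
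\[\mb{Y}_i:=\sum_{m:\,\iota(m)>i}\mb{w}_m^T .\]
Then $\mb{Y}_i=\mb{W}_{n_{i+1}}^T$ for $i<\ell$, and $\mb{Y}_\ell=\mb{0}$.

\emph{Step 1: Two triangular forms.} Put $\mb{H}_m:=\mb{X}_{mn_\ell}$ and $\mb{W}_0:=\sum_n\mb{w}_n$. Then
\begin{subequations}\label{eq:tri}
\begin{align}
\mb{e}_m&=\mb{H}_m\mb{W}_0+\sum_n(\mb{X}_{mn}-\mb{H}_m)\mb{w}_n\label{eq:triF}\\
&=\mb{e}_{n_\ell}+\sum_n(\mb{X}_{mn}-\mb{H}_n)\mb{w}_n .\label{eq:triB}
\end{align}
\end{subequations}
Suppose that $\iota(n)>\iota(m)$ or that $n=n_{\iota(m)}$. The route to $m$ then shares the same lines with the route to $n$ as with the route to $n_\ell$. So the coefficient of $\mb{w}_n$ in the sum of \eqref{eq:triF} vanishes. Exchanging $m$ and $n$ shows that the coefficient in the sum of \eqref{eq:triB} vanishes when $\iota(n)<\iota(m)$.

\emph{Step 2: The record at the head.} Stack the blocks $\mb{H}_m$ into a matrix $\mb{H}$. It has full column rank, because $\mb{H}_{n_\ell}$ is invertible by (A1). Split the noise as $\sigma\mb{z}^t=\mb{H}\bs{\xi}^t+\mb{z}_\perp^t$, with $\mb{z}_\perp^t$ orthogonal to the range of $\mb{H}$. The two parts are independent.

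Let $\Omega$ consist of the seed, the loads off $\mc{P}$, and all $\mb{z}_\perp^t$. Take $\bs{\zeta}\sim\mc{N}(\mb{0},s^2\mb{I})$ independent of everything else. Define the record $\bs{\tau}$ by
\[\bs{\tau}^t:=\mb{W}_0^t+\bs{\xi}^t\quad(t<T),\qquad\bs{\tau}^T:=\mb{W}_0^T+\bs{\zeta}.\]
For $t<T$, equation \eqref{eq:triF} gives
\[\mb{y}_m^t=\mb{H}_m\bs{\tau}^t+\mb{z}_{\perp,m}^t+\sum_n(\mb{X}_{mn}-\mb{H}_m)(\mb{q}_n^t+\mb{d}_n).\]
If $\iota(m)\le i$, the sum involves only buses $n\ne n_i$ with $\iota(n)\le i$. By induction on $t$, every $\mb{q}_m^t$ with $\iota(m)\le i$ and $t\le T$ is a function of $(\bs{\tau}^{<t},\Omega,\mb{d}_{(<i)})$. It follows that
\[\mb{Y}_i+\mb{d}_{(i)}+\bs{\zeta}=\bs{\tau}^T-\sum_{\iota(m)\le i}\mb{q}_m^T-\sum_{\iota(m)\le i,\;m\ne n_i}\mb{d}_m\]
is a function of $(\bs{\tau},\Omega,\mb{d}_{(<i)})$.

\emph{Step 3: Information in the record.} The vector $\mb{W}_0^t$ is a function of $(\bs{\tau}^{<t},\Omega,\mb{d}_{\mc{P}})$, and $\bs{\xi}^t$ is independent of this triple. For $t<T$, therefore,
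\begin{align*}
I(\mb{d}_{\mc{P}};\bs{\tau}^t\mid\bs{\tau}^{<t},\Omega)&\le h(\bs{\tau}^t)-h(\bs{\xi}^t)\\
&\le\frac\phi2\log\Big(1+\frac{\E\|\mb{H}\mb{W}_0^t\|^2}{\phi\sigma^2}\Big).
\end{align*}
The last step is the Gaussian entropy bound, written in orthonormal coordinates of the range of $\mb{H}$.

Now $\|\mb{H}_m\|\le N\beta$ and $\|\mb{w}_n\|\le2\bar q\sqrt\phi$, so $\|\mb{H}\mb{W}_0^t\|^2\le4\phi N^5\beta^2\bar q^2$. The bound above is thus at most $\frac\phi2\log(5N^5e^{2b})\le\frac32\phi b$, because $5N^5\le B^5\le e^b$. The term for $t=T$ is at most $\frac\phi2\log(1+B^2)\le\frac32\phi b$. Hence \eqref{eq:F} holds with $M^2=3a^2\phi Tb$.

\emph{Step 4: The record at the far end.} Repeat the construction with every $\mb{H}_m$ in the noise splitting replaced by $\mb{I}$. Use the record $\bs{\tau}^t:=\mb{e}_{n_\ell}^t+\bs{\xi}^t$ for $t<T$. By \eqref{eq:triB} and induction on $t$, the injections at buses with $\iota(m)>i$ are functions of the new $(\bs{\tau},\Omega)$ and of $\mb{d}_{(>i)}$. The same is then true of $\mb{Y}_i$. Step 3 applies again, since $N\|\mb{e}_{n_\ell}^t\|^2\le4\phi N^5\beta^2\bar q^2$. Hence \eqref{eq:B} holds with the same $M$.

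\emph{Step 5: Summing over paths.} The choice of $\ell$ ensures $M^2\le\phi\ell s^2/16$. By \eqref{eq:V},
\[\sum_{n\in\mc{P}}\E\|\mb{W}_n^T\|^2\ge V\ge\frac{\phi s^2\ell^2}{48\gamma^2Tb}.\]
The paths are disjoint and $J\ge\alpha\sum_n\|\mb{W}_n\|^2$, which proves \eqref{eq:lower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ac}]
Since $\alpha\le2\bar z$, a small $c$ ensures $\eta\le1/8$. It suffices to treat $T\le N$, as the bound is otherwise zero for $C\ge2$.

\emph{Step 1: Power flow.} In the formula for $\mb{i}_n$, project each entry of $\tv_n$ onto the disc of radius $1/2$ around the corresponding entry of $\tv_0$. For any blocks with $\|\mb{K}_{mn}\|_\infty\le\bar zD$, the map $\tv\mapsto(\sum_n\mb{K}_{mn}\mb{i}_n)_m$ is then bounded by $2\eta$ in the maximum norm. Its Lipschitz constant is at most $4\eta\le1/2$. Taking $\mb{K}_{mn}=\mb{Z}_{mn}$ gives a unique fixed point. It satisfies $\|\tv_n-\tv_0\|_\infty\le2\eta$, so the projection is inactive there. This proves the first claim.

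\emph{Step 2: Two surrogate grids.} Fix a path and keep the notation of the previous proof, now with $\mb{H}_m:=\mb{Z}_{mn_\ell}$. The solution satisfies
\begin{align*}
\tv_m&=\tv_0+\frac{\mb{H}_m}{\bar zD}\mb{g}+\sum_n(\mb{Z}_{mn}-\mb{H}_m)\mb{i}_n\\
&=\tv_{n_\ell}+\sum_n(\mb{Z}_{mn}-\mb{H}_n)\mb{i}_n
\end{align*}
where $\mb{g}:=\bar zD\sum_n\mb{i}_n$. The coefficients vanish as in \eqref{eq:tri}. Up to sign, each is a sum over part of a route, so its norm is at most $\bar zD$.

Given the injections, round the real and imaginary parts of the true $\mb{g}$ to multiples of $\epsilon\le1/2$. Solve the first system with this rounded value, using the projection of Step 1. Call the result the \emph{forward surrogate}. Define the \emph{backward surrogate} from the second system by rounding $\tv_{n_\ell}$. By contraction, each surrogate is within $2\epsilon$ of the true phasors. Its squared magnitudes are within $8\epsilon$ of the true ones.

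In the forward surrogate, the equations for $\iota(m)\le i$ form a closed contractive system that does not involve $\mb{w}_{n_i}$. In the backward surrogate, the equations for $\iota(m)>i$ form a closed contractive system.

Run the local rule on either surrogate. Let $\Omega$ consist of the seed, the loads off $\mc{P}$, and all sensor noise. Let $\bs{\tau}$ be the rounded values for $t<T$, with $\mb{W}_0^T+\bs{\zeta}$ appended in the forward case. The inductions of the previous proof apply. Each rounded vector takes at most $(C/\epsilon)^{2\phi}$ values, and the appended entry adds at most $\frac\phi2\log(1+B^2)$ nats.

Take $\epsilon=\sigma B^{-C_1}$ with an absolute $C_1\ge1$. Then \eqref{eq:F} holds for the forward surrogate and \eqref{eq:B} for the backward one, with
\[M^2=C_2a^2\phi T\log(B/\sigma)\]
where $C_2$ depends only on $C_1$. Both remain valid if constants are subtracted from the $\mb{Y}_i$. Subtract their means under the true closed loop.

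\emph{Step 3: Return to the true grid.} Given the loads, the seed, and past readings, the true and surrogate loops apply the same injections. Their next readings are Gaussian, with means that differ by at most $8\epsilon$ per entry. By the chain rule, the relative entropy between the joint laws of loads, seed, and readings is at most $32\phi NT\epsilon^2/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $\upsilon:=4B^{1-C_1}$.

Each term under an expectation in \eqref{eq:F}, \eqref{eq:B}, and $V$ is bounded by $CB^2s^2$. If $M^2\le\phi\ell s^2/16$, both inequalities therefore hold for the true loop up to an error $C\ell s^2(B^2\upsilon+B\sqrt\upsilon)$. For large $C_1$, the total error is below $3\phi\ell s^2/16$. Applying \eqref{eq:V} and summing over paths gives
\begin{equation}\label{eq:var}
\sum_n\E\|\mb{W}_n^T-\E\mb{W}_n^T\|^2\ge\phi s^2\Phi\Big(16C_2\gamma^2T\log\frac B\sigma\Big).
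\end{equation}

\emph{Step 4: From flows to voltage drops.} Let $\delta$ denote the difference between the values of a quantity at two admissible injection vectors. Write $|\cdot|$ for the maximum norm on $\mathbb{C}^\phi$. Define
\[G_{nk}:=\bar z\sum_{m\in\mc{T}_n\cap\mc{T}_k}(|\bs{\psi}_m|+2\bar q).\]
This matrix is symmetric and nonnegative, with row sums at most $\eta$. Its spectral norm is thus at most $\eta$.

The line currents $\mb{c}_n:=\sum_{m\in\mc{T}_n}\mb{i}_m$ satisfy $\tv_n-\tv_{\pi_n}=\mb{Z}_n\mb{c}_n$ and $|\mb{Z}_n\mb{c}_n|\le2G_{nn}$. Moreover, $|\delta\tv_m|\le\bar z\sum_{k:\,m\in\mc{T}_k}|\delta\mb{c}_k|$. Summation by parts gives
\[\sum_{m\in\mc{T}_n}\frac{\delta\mb{w}_m}{\tv_m}=\frac{\delta\mb{W}_n}{\tv_n}+\sum_{k\in\mc{T}_n\setminus\{n\}}\delta\mb{W}_k\odot\Big(\frac{\mb{1}}{\tv_k}-\frac{\mb{1}}{\tv_{\pi_k}}\Big).\]
Insert this into the formula for $\delta\mb{c}_n^*$ obtained from \eqref{eq:ac}. All phasor entries have modulus at least $1/2$, so
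\[\Big|\delta\mb{c}_n^*-\frac{j\,\delta\mb{W}_n}{\tv_n}\Big|\le\sum_kG_{nk}\left(8|\delta\mb{W}_k|+4|\delta\mb{c}_k|\right).\]
Because $4\eta\le1/2$, this first yields $\|\delta\mb{c}\|\le C\|\delta\mb{W}\|$. It then yields $\delta\mb{c}_n=-j\tv_0\odot\delta\mb{W}_n+\mb{r}_n$ with $\|\mb{r}\|\le C\eta\|\delta\mb{W}\|$.

The voltage drop on line $n$ is
\[\mb{v}_n-\mb{v}_{\pi_n}=\real\left[(\tv_n+\tv_{\pi_n})^*\odot\mb{Z}_n\mb{c}_n\right].\]
The variation of the first factor contributes at most $4\bar z\sum_kG_{nk}|\delta\mb{c}_k|$. That factor is also within $4\eta$ of $2\tv_0^*$. Hence $\delta(\mb{v}_n-\mb{v}_{\pi_n})=\mb{X}_n\delta\mb{W}_n+\mb{r}'_n$, with $\|\mb{r}'\|\le C\bar z\eta\|\delta\mb{W}\|$. For small $c$, (A1) gives
\[\sum_n\|\delta(\mb{v}_n-\mb{v}_{\pi_n})\|^2\ge\tfrac14\alpha^2\|\delta\mb{W}\|^2 .\]
Apply this to $\mb{w}^T$ and an independent copy, and take expectations. The total variance of the drops is then at least $\alpha^2/4$ times the left side of \eqref{eq:var}, which proves the claim.
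\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:echo}]
By \eqref{eq:model}, the total probe in $\mc{T}_r$ is $\mb{X}_r^{-1}(\mb{x}_r-\mb{x}_{\pi_r})$. This is also the sum of the two echo terms associated with $r$.

Consider a line $n$ outside all the subtrees. The set $\mc{T}_n$ either contains both $\pi_r$ and $\mc{T}_r$, or meets neither. Line $n$ therefore carries the same flow under the probe and under the echo. The route to $\pi_r$ consists of such lines, so $\mb{x}'_{\pi_r}=\mb{x}_{\pi_r}$.

Within $\mc{T}_r$, only $r$ injects during the echo. Hence $\mb{x}'_m=\mb{x}_{\pi_r}+\mb{x}_r$ for $m\in\mc{T}_r$, and (p1) follows. In (p2), $\mb{x}_m=\mb{x}_r$ throughout $\mc{T}_r$, so $2\mb{x}_m-\mb{x}'_m=\mb{x}_r-\mb{x}_{\pi_r}=\mb{X}_r\mb{u}_r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Since $\Phi(N)=0$, one may take $k\le N$. Each generation needs at most $\Delta k+1$ gather--scatter pairs. The final setpoints are thus in place by period $4\nu(\Delta k+1)+2\le10\nu\Delta k$.

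\emph{Step 1: Exact averages.} Let $\mb{W}_n^\circ$ be the flows when every bus cancels its exact group average. The net injections of a group sum to zero. Those of different groups are independent and have zero mean. The contributions of the groups to $\sum_n\E\|\mb{W}_n^\circ\|^2$ therefore add, and singletons contribute nothing.

Consider a group of $g$ buses. Consecutive members have equal or adjacent parents, so fewer than $2g$ lines separate the group. If a line has $g'$ members below it, the group's flow on that line is a linear combination of its loads. The squared coefficients sum to $g'(g-g')/g\le g/4$. Hence the group contributes at most $\phi a^2g^2/2$.

A path with $|\mc{P}|\le k\rho$ has only singletons. For a longer path, $g\le2|\mc{P}|/(k\rho)$, and its list has at most $\Delta|\mc{P}|$ buses. Consequently,
\begin{equation}\label{eq:ideal}
\sum_n\E\|\mb{W}_n^\circ\|^2\le\Delta\phi a^2\,\Phi(k\rho).
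\end{equation}

\emph{Step 2: Rounding and noise.} Choose units with $a=\beta=1$. Then $N$, $1/\alpha$, and $\bar q$ are at most $B$, and $\sigma\le B^{1-C_0\rho}$. The matrix $\mb{X}$, the echo map, and the coefficients in \eqref{eq:groupsum} have norms at most $B^C$. The constants $C$ in this proof do not depend on $C_0$. Clip all injections to $[-1,1]$, so that the rule is always admissible.

The scheme uses at most $30N^4$ noise samples. Let $\mc{E}$ be the event that all reading errors are at most $\sigma B^{C}$ in magnitude. By Chebyshev's inequality and a union bound, $C$ can be chosen so that $\mc{E}$ fails with probability at most $B^{-8}$.

Bus $m$ rounds $B^4\mb{C}_{\mc{G}m}\mb{y}_m^1$ to an integer vector $\mb{k}_{\mc{G}m}$. On $\mc{E}$, and for large $C_0$, the vector $B^{-4}\sum_m\mb{k}_{\mc{G}m}$ is within $B^{-3}$ of \eqref{eq:groupsum} in every entry. Also $\sum_m\|\mb{k}_{\mc{G}m}\|_\infty<R/2$ for a fixed integer $R\le B^C$.

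To serve groups $\mc{G}_0,\ldots,\mc{G}_{\rho-1}$, bus $m$ contributes $\sum_iR^i\mb{k}_{\mc{G}_im}$ to a gather. The $\rho$ integer sums are the balanced base-$R$ digits of the gathered vector.

Multiply all probes and echoes by $R^{-\rho}B^{-C}$, with $C$ large enough that no clipping occurs on $\mc{E}$. Divide the measured responses by the same factor. On $\mc{E}$, each gather or scatter then has error at most $\sigma B^{C\rho}$. This is below $1/2$ for large $C_0$. Rounding after each operation therefore recovers the transmitted integers exactly.

\emph{Step 3: Total cost.} On $\mc{E}$, every final setpoint is within $B^{-3}$ of its ideal value. Thus $J^T\le2\sum_n\|\mb{W}_n^\circ\|^2+6N^3B^{-6}$. Off $\mc{E}$, clipping gives $J^T\le12N^3$. Since $N\le B/2$,
\[6N^3B^{-6}+12N^3B^{-8}\le1/B.\]
Combining this with \eqref{eq:ideal} and restoring units proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:apgd}]
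First ignore noise and clipping. Then $\mb{w}^T=P_T(\mb{X})\mb{d}$, where $P_T$ is a polynomial of degree below $T$ with $P_T(0)=1$. For $\lambda\in(0,1/\mu]$, the values $x_t=P_t(\lambda)$ are Nesterov's iterates for $f(x)=\lambda x^2/2$, started at $x_1=1$.

For convex $f$ with $(1/\mu)$-Lipschitz gradient and minimizer $x^\star$, these iterates satisfy $f(x_T)-f(x^\star)\le2|x_1-x^\star|^2/(\mu T^2)$; see~\cite{SBC}. Thus $\lambda P_T^2(\lambda)\le4/(\mu T^2)$.

The usual inequality for a gradient step gives
\[2\mu f(x_{t+1})+(x_{t+1}-x_t)^2\le2\mu f(x_t)+\theta_t^2(x_t-x_{t-1})^2.\]
So the energy $\mu\lambda x_t^2+(x_t-x_{t-1})^2$, with $x_0:=x_1$, never increases. It follows that $|P_t|\le1$ on $[0,1/\mu]$. In particular $\|\mb{q}^t\|\le2a\sqrt N$, and clipping is indeed inactive.

(p1) A chain with $\mb{X}_n=\beta$ has eigenvalues
\begin{equation}\label{eq:eig}
\frac{\beta}{4}\sin^{-2}\frac{(2i-1)\pi}{4N+2}\le\frac{9\beta N^2}{4i^2},\qquad i=1,\ldots,N.
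\end{equation}
These dominate the eigenvalues $\lambda_i$ of $\mb{X}$. The trace of $\mb{X}$ shows that $1/\mu\le\beta N^2$. Splitting the sum at $i=T$ gives
\[\E J^T\le a^2\sum_i\min\Big\{\lambda_i,\frac{4}{\mu T^2}\Big\}\le\frac{7\beta a^2N^2}{T}.\]

Now restore the noise, in units with $a=\beta=1$. The unclipped recursion is linear and nonexpansive in the energy norm. For $T\le N$, the noise therefore moves its iterates by at most $B^C$ times the largest reading error. Define $\mc{E}$ as in the previous proof. When $b/\log B$ is large, both this perturbation on $\mc{E}$ and the failure probability can be made smaller than any fixed power of $1/B$. On $\mc{E}$, clipping then stays inactive. Off $\mc{E}$, $J^T\le B^C$. Since $N^2/T\ge1$, the bound holds with $8$ in place of $7$.

(p2) Write $\mb{X}$ as the sum of the contributions of the trunk lines and of the lateral lines. The first is positive semidefinite of rank $\ell$. The second consists of $\ell$ blocks, each the matrix of a chain of $\ell$ buses. By the eigenvalue formula in \eqref{eq:eig}, each block has two eigenvalues above $\beta\ell^2/23$. Its norm is at most $\beta\ell^2$. Weyl's inequalities place $\lambda_{\ell+1},\ldots,\lambda_{2\ell}$ in $[\beta\ell^2/23,\beta\ell^2]$.

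The Rayleigh quotient of $\mb{1}$ gives $1/\mu\ge\beta\ell^3/3$. Markov's inequality for polynomials gives $|P_T'|\le2\mu T^2$ on $[0,1/\mu]$. When $T^2\le\ell/12$, it follows that $P_T\ge1/2$ at these $\ell$ eigenvalues. Each of them contributes at least $\beta s^2\ell^2/92$ to $\E J^T$.
\end{IEEEproof}

\end{document}
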